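# ON THE NUMBER OF STRAIGHT-LINE EXPANSIONS FOR THE C_M-EMBEDDED PROBLEM WITH COMPLEMENTARY CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ball inscribed in a bounded region of $\mathbf R^n$ with $m$ complementary convex constraints is to be expanded to a locally largest one by steps along straight lines. For fixed $n\ge2$ it is shown that $O((m\log m)^n)$ steps suffice, the intermediate balls being required only to be feasible and of nondecreasing radius. An example shows that $\Omega(m^n)$ steps can be necessary, even with smooth constraints, a contractible region and a single stationary point. The upper bound follows from a theorem on polygonal paths among $m$ open or closed convex obstacles. Up to a logarithmic factor, it lowers the exponent $(n-1)\lfloor n/2+1\rfloor$ of de Berg, Matoušek and Schwarzkopf to the optimal value $n$.

**Keywords.** Design centering, complementary convex constraints, ascent methods, link distance, random sampling.

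## 1. INTRODUCTION

For the Euclidean norm the $C_M$-embedded problem can be written as

$$\max_{x\in S}\rho(x),\qquad \rho(x)=d(x,\mathbf R^n\setminus S),\tag{1.1}$$

where $n\ge2$ and the region

$$S=\{x\in\mathbf R^n\mid f_i(x)\le0,\ i=1,\dots,m\}$$

is bounded and has interior points. An equivalent form is

$$\max_{x,r}\ r\qquad\text{s.t.}\quad B(x,r)\subset S.\tag{1.2}$$

Except in Remark 3.2, the functions $f_i:\mathbf R^n\to\mathbf R$ are concave, so the constraints are complementary convex.

Xia, Strodiot and Nguyen [1, Theorem 2.1 and Condition 2.3] treated balls from which the boundary bends strictly away at every touching point. They call the center of such a ball a strict $\vee$-point. In that case a first-order condition decides local optimality, and a non-optimal ball can be enlarged by moving its center on a straight line. They noted that other regions may require curvilinear motion, and they proposed their conditions as a basis for ascent algorithms. This raises the question of how many straight steps are needed to reach a locally optimal ball.

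An *expansion* is a continuous family of balls $B(x(t),r(t))\subset S$ with $r(t)$ nondecreasing. It is *linear* if $x$ and $r$ are affine in $t$. Every step of a feasible direction method for (1.2) is of this kind. Consider the least number of linear expansions leading from a given ball to some locally optimal one. Let $N(m,n)$ be its supremum over all regions with at most $m$ constraints and all initial balls. We prove that, for $m\ge4n+1$,

$$\Big(\Big\lfloor\frac{m-1}{n}\Big\rfloor-2\Big)^n\ \le\ N(m,n)\ \le\ c_n\,(m\log m)^n.\tag{1.3}$$

The closest earlier work is that of de Berg, Matoušek and Schwarzkopf [2]. They showed that two points which can be joined avoiding $m$ convex obstacles can be joined by $O(m^{(n-1)\lfloor n/2+1\rfloor})$ segments, and that $\Omega(m^n)$ segments may be needed. This settles the planar case. It leaves the answer between $m^3$ and $m^4$ in $\mathbf R^3$, and between $m^4$ and $m^9$ in $\mathbf R^4$. We know of no later improvement. For the related problem of maximizing a convex quadratic over a polytope, an exponential lower bound valid for all pivot rules is given in [3].

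Our main result, Theorem 2.4, closes the gap of [2] for open or closed obstacles in every dimension, up to the factor $(\log m)^n$. The exponent of our lower bound is already in [2]. What Theorem 3.1 adds is that it persists under the hypotheses of [1], when any stationary point is accepted as the goal, and when polynomial arcs of a fixed degree replace segments.

Several tools are borrowed. Lemma 2.1 is a sampling inequality of the Clarkson–Shor type [4], [5]. The random levels in Lemma 2.2 are those of skip lists [6], and the induction in Lemma 2.3 follows Newman's lemma [7]. Composition of sawtooth functions is a familiar device, see e.g. [8].

The following notation is used.

- $B(x,r)$ is the closed Euclidean ball with center $x$ and radius $r>0$.
- $e_1,\dots,e_n$ are the coordinate vectors.
- $Y(x)=B(x,\rho(x))\cap bd\,S$ is the set of touching points of $x\in int\,S$.
- $x\in int\,S$ is *stationary* if $0\in co\,(x-Y(x))$. Every locally optimal solution is stationary.
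- $c_n$ is a constant depending only on $n$, not always the same one.

## 2. AN UPPER BOUND FOR LINEAR EXPANSIONS

We begin with polyhedral obstacles and obtain a bound that depends only logarithmically on the number of their facets. That dependence is removed afterwards.

Let $\Lambda_1,\dots,\Lambda_m$ be disjoint nonempty sets of affine functions, each with at most $M$ members. Put $L=\lceil\log_2M\rceil+1$. Suppose that

$$F=\{z\in\mathbf R^n\mid \max_{\ell\in\Lambda_i}\ell(z)\ge0,\ i=1,\dots,m\}\tag{2.1}$$

is bounded. Suppose also that the functions are in *general position*: any $n$ of their gradients are linearly independent, and no $n+1$ of the functions have a common zero. A common zero of $n$ of them is a *vertex*.

Fix a linear function $h$, the *height*, whose gradient is not a linear combination of fewer than $n$ of these gradients. Let $v$ be a lowest point of a nonempty polytope defined by some of the inequalities $\ell\ge0$. By linear programming duality and general position,

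$$h-h(v)=\sum_{k=1}^n a_k\ell_k,\qquad a_k>0,\tag{2.2}$$

where $\ell_1,\dots,\ell_n$ are defining functions of the polytope that vanish at $v$. Thus the lowest point is unique and is a vertex.

A *selection* $\sigma$ chooses one function $\sigma_i\in\Lambda_i$ for each $i$. Its *cell* is

$$Q_\sigma=\{z\mid\sigma_i(z)\ge0,\ i=1,\dots,m\}.$$

Only nonempty cells are considered. They are convex, and their union is $F$.

The lowest point $v_\sigma$ of a cell is called a *corner*. The $n$ functions vanishing at a corner $v$ belong to $n$ different sets $\Lambda_i$. Denote them by $\ell_{v,i}$, $i\in I(v)$, and put

$$V_i(v)=\{\ell\in\Lambda_i\mid\ell(v)>0\},\qquad i\in I(v).$$

These data depend on $v$ alone, not on the cell.

Suppose that $v=v_\sigma$ and that $\sigma_i$ is replaced by a member of $V_i(v)$ for some $i\in I(v)$. We call this an *exchange* at $v$. The new cell contains $v$, but only $n-1$ of its defining functions vanish there. Hence its corner is strictly lower than $v$, and the segment between the two corners lies in $F$.

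A corner is *terminal* if all the sets $V_i(v)$ are empty. Every cell containing a terminal corner must select all the $\ell_{v,i}$. So a point of $F$ is a terminal corner exactly when it is the lowest point of every cell containing it.

A *descent* from $z_0\in F$ is a sequence of distinct points $z_0,\dots,z_k$, $k\ge0$, in which each $z_{j+1}$ is the corner of a cell containing $z_j$, and $z_k$ is terminal. There are finitely many corners, so every point has a descent.

**Lemma 2.1.** Let $I$ be a set of $n$ indices and let $0<p_i<1$ for $i\in I$. Then

$$\sum_{v:\ I(v)=I}\ \prod_{i\in I}p_i(1-p_i)^{|V_i(v)|}\le1,\tag{2.3}$$

where the sum is over corners.

**Proof.** Form a random set $R$ by taking each member of $\Lambda_i$, $i\in I$, independently with probability $p_i$. The term of $v$ in (2.3) is the probability that $R$ contains all the $\ell_{v,i}$ and misses all the $V_i(v)$.

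In this event $v$ belongs to the polyhedron $\{z\mid\ell(z)\le0,\ \ell\in R\}$, and by (2.2) it is the unique highest point of that polyhedron. The events belonging to different corners are therefore disjoint. □

**Lemma 2.2.** Given $s$ cells, there is a graph whose edges are segments in $F$ and which contains a descent from the corner of each of these cells. It can be chosen with at most

$$2\binom mn(3L)^n+sm(L+1)\tag{2.4}$$

edges.

**Proof.** For every non-terminal corner $v$ fix an index $i(v)\in I(v)$ with $V_{i(v)}(v)\ne\emptyset$. Then give the functions independent random *levels* $\lambda(\ell)$, with

$$P(\lambda(\ell)=j)=2^{-j},\qquad j=1,2,\dots$$

Let $\mu_i(v)$ be the largest level in $V_i(v)$, or $0$ if this set is empty. Call a non-terminal corner *stable* if $\lambda(\ell_{v,i})\ge\mu_i(v)$ for all $i\in I(v)$. Define

$$w(v)=1+\lambda(\ell_{v,i(v)})-\mu_{i(v)}(v)$$

for stable corners, and $w(v)=0$ for all other corners.

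Take the given cells one after another. Starting from each, make exchanges at the corner $v$ of the current cell according to the following rule.

- If $v$ is terminal, or was reached in an earlier run, stop.
- Otherwise, if $v$ is not stable, exchange some $\ell_{v,i}$ for a member of $V_i(v)$ of higher level.
- Otherwise, exchange $\ell_{v,i(v)}$ for a member of $V_{i(v)}(v)$ of largest level.

Join consecutive corners by edges. By induction on the runs, the resulting graph contains a descent from every corner reached. Heights decrease strictly within a run, so at most one exchange is made at any corner over all the runs.

An exchange at $v$ increases the potential $\sum_i\lambda(\sigma_i)$ by at least $1-w(v)$. The potential always lies between $0$ and

$$\Psi=\sum_{i=1}^m\max_{\ell\in\Lambda_i}\lambda(\ell).$$

Summing over all exchanges, we find that the number of edges is at most

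$$s\Psi+\sum_vw(v).\tag{2.5}$$

It remains to bound the expectation of (2.5). Since $2^L\ge2M$,

$$E\,\Psi\le m\sum_{j\ge0}\min\{1,M2^{-j}\}\le m(L+1).$$

For a non-terminal corner $v$, independence gives

$$P(v\text{ stable})=\prod_{i\in I(v)}\ \sum_{j\ge1}2^{-j}(1-2^{-j})^{|V_i(v)|}.$$

In each factor the terms with $j>L$ add up to at most $2^{-L}$. This is at most twice the term $j=L$, because $(1-2^{-L})^M\ge1/2$. Hence

$$P(v\text{ stable})\le3^n\prod_{i\in I(v)}\ \sum_{j=1}^L2^{-j}(1-2^{-j})^{|V_i(v)|}.$$

Expand the product and sum over $v$. Lemma 2.1 applies to each of the $\binom mn$ sets $I$ and each of the $L^n$ choices $p_i=2^{-j_i}$. It follows that

$$\sum_vP(v\text{ stable})\le\binom mn(3L)^n.$$

Finally, condition on the stability of $v$ and on all levels except that of $\ell_{v,i(v)}$. The geometric distribution has no memory, so $w(v)$ is then distributed as a single level and has mean $2$. Thus $E\,w(v)=2P(v\text{ stable})$.

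The expectation of (2.5) is therefore at most (2.4), and some choice of levels gives the required graph. □

**Lemma 2.3.** Any two points $x,y$ of one connected component of $F$ can be joined in $F$ by at most $c_n(mL)^n$ segments.

**Proof.** For a vertex $z\in F$ let

$$J(z)=\{j\mid\max_{\ell\in\Lambda_j}\ell(z)=0\}.$$

For each $j\notin J(z)$ fix a member of $\Lambda_j$ that is positive at $z$. The *standard cells* at $z$ are those which select these fixed members for $j\notin J(z)$, and functions vanishing at $z$ for $j\in J(z)$. Only $n$ functions vanish at $z$, so there are at most $2^n$ standard cells.

Call $z$ a *junction* if it is not a terminal corner but is the lowest point of the intersection of its standard cells. By (2.2), $h-h(z)$ is then a positive combination of $n$ functions which vanish at $z$ and belong to the sets $\Lambda_j$, $j\in J(z)$. Hence $z$ is the unique highest point of

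$$\{u\mid\ell(u)\le0\text{ for all }\ell\in\Lambda_j,\ j\in J(z)\}.$$

In particular a junction is determined by $J(z)$, and $1\le|J(z)|\le n$. If $|J(z)|=n$, there would be a single standard cell, $z$ would be its corner, and $z$ would be terminal. So $|J(z)|\le n-1$, and there are at most $m^{n-1}$ junctions.

Apply Lemma 2.2 to a cell containing $x$, a cell containing $y$, and all standard cells at all junctions. Their number is $s\le2+2^nm^{n-1}$. Add to the graph the segments joining $x$, $y$ and the junctions to the corners of their respective cells. Add also all terminal corners as nodes. The resulting graph $\mathcal G$ has at most $c_n(mL)^n$ edges, and it suffices to show that it connects $x$ to $y$.

We claim that all descents from a vertex $z\in F$ end in one component of $\mathcal G$, to be denoted $[z]$. Observe first that if the claim holds for the lowest point $u$ of $Q_\sigma\cap Q_\tau$, then

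$$[v_\sigma]=[u]=[v_\tau].\tag{2.6}$$

Indeed, each of $v_\sigma,v_\tau$ either equals $u$ or can follow $u$ in a descent.

We prove the claim by induction on the height of $z$. It is trivial if $z$ is terminal. Otherwise we must show that $[v_\sigma]$ is the same for all cells $Q_\sigma\ni z$ with $v_\sigma\ne z$.

Given such a cell, let $Q_\tau$ be the standard cell that agrees with $\sigma$ on $J(z)$. It contains an initial part of the segment from $z$ to $v_\sigma$. The two cells thus meet below $z$, and $[v_\sigma]=[v_\tau]$ by (2.6). So only standard cells with corners below $z$ need be compared.

*Case I.* $z$ is not a junction. Then the standard cells have a common point below $z$, and (2.6) applies to any two of them.

*Case II.* $z$ is a junction. For each standard cell $Q_\tau$, the graph $\mathcal G$ joins $z$ to $v_\tau$ and contains a descent from $v_\tau$. Hence each $[v_\tau]$ in question is the component of $\mathcal G$ containing $z$.

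This proves the claim. Now (2.6) holds for any two cells that meet. The cells are closed and finite in number, so $[v_\sigma]$ is the same for all cells in one component of $F$. By construction $x$ and $y$ both belong to this component of $\mathcal G$. □

**Theorem 2.4.** Let $C_1,\dots,C_m\subset\mathbf R^n$, $m\ge2$, be convex sets, each open or closed. Suppose that $x$ and $y$ lie in a compact connected set $X$ disjoint from all the $C_i$. Then $x$ and $y$ are joined by a polygonal line which avoids all the $C_i$ and has at most $c_n(m\log m)^n$ segments.

**Proof.** Let $T$ be a simplex with $X\subset int\,T$.

Assume first that the $C_i$ are compact. The points $x,y$ lie in one component of the open set $int\,T\setminus\bigcup C_i$, so some polygonal line joins them there. Take one with the least number $M$ of segments.

For each $i$ and each segment choose an affine function that is positive on the segment and negative on $C_i$. Let $\Lambda_i$ consist of these $M$ functions. Add $n+1$ one-element sets of affine functions, defining a simplex which lies in $int\,T$ and contains the polygonal line in its interior. All these conditions survive small perturbations, so general position may be assumed.

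The set $F$ of (2.1) contains the polygonal line and lies in $int\,T\setminus\bigcup C_i$. Lemma 2.3 and the minimality of $M$ give

$$M\le c_n(m+n+1)^n(\log_2M+2)^n.\tag{2.7}$$

Since $(\log_2M+2)^n\le c_nM^{1/2}$, this implies $M\le c_nm^{2n}$. Substituting this into the right-hand side of (2.7) yields $M\le c_n(m\log m)^n$.

In the general case, replace each closed $C_i$ by an open convex neighborhood disjoint from $X$. Every $C_i$ is now the union of the interiors of an increasing sequence of compact convex sets. For each stage of these sequences the first part gives a polygonal line in $T$, with the same bound on the number of segments. Along a subsequence the vertices of these lines converge. The limit line misses the interior of every set in the sequences, so it misses every $C_i$. □

**Corollary 2.5.** Let $S$ be given by $m\ge2$ concave constraints. Every expansion in $S$ can be replaced by at most $c_n(m\log m)^n$ linear expansions with the same first and last balls. Moreover, $N(m,n)\le c_n(m\log m)^n$.

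**Proof.** Let $B(x,r)$ be the first ball. The compact set $S_r=\{\rho\ge r\}$ is the complement of the union of the open convex sets $C_i=\{f_i>0\}+B(0,r)$. The centers of the given expansion lie in $S_r$. Translate the ball along the polygonal line of Theorem 2.4, and then enlarge it about its final center.

For the second assertion, it suffices to find a locally optimal solution in the component of $S_r$ containing $x$. A maximizer of $\rho$ over that component is such a solution, provided that $S_r$ has finitely many components.

To verify this, let $z$ be the lexicographic minimum of a component, and let $J=\{j\mid z\in bd\,C_j\}$. For $j\in J$ take an affine function $\ell_j$ that vanishes at $z$ and is negative on $C_j$. Near $z$ the cone $\{\ell_j\ge0,\ j\in J\}$ lies in the component, so $z$ is the lexicographic minimum of this cone. It is therefore the lexicographic maximum of the opposite cone, and hence of $\bigcap_{j\in J}cl\,C_j$. Thus $J$ determines the component. □

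## 3. A LOWER BOUND AND OTHER RESULTS

We now show that no choice of directions and step lengths can lower the exponent $n$. In the region below every interior point is a strict $\vee$-point, so the optimality condition of [1] applies everywhere.

**Theorem 3.1.** Let $n\ge2$, $q\ge2$ and $D\ge1$ be integers. There is a region $S\subset\mathbf R^n$, given by at most $n(q+2)+1$ concave $C^\infty$ functions whose gradients do not vanish on $S$, and there is a point $x^0\in int\,S$, with the following properties.

(a) $S$ is compact and contractible, and the sets $\{f_i\ge0\}$ are strictly convex.

(b) Problem (1.1) has exactly one stationary point $x^*$.

(c) Every path in $S$ from $x^0$ to $x^*$ made of polynomial arcs of degree at most $D$ has at least $q^n$ arcs.

**Proof.** *Step 1. A polygonal line with $q^n$ edges.* Let $Z$ be the piecewise linear function on $\mathbf R$ whose kinks are $1/q,\dots,(q-1)/q$, and whose value at $k/q$, $0\le k\le q$, is $0$ for even $k$ and $1$ for odd $k$. Put

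$$A(s)=\sum_{k=1}^{q-1}|qs-k|,\qquad W=A\circ Z-q^2A.$$

The kinks of $W$ are the points $k/q^2$, $0<k<q^2$. The multiples of $1/q$ are concave kinks, and the others are convex kinks.

A piecewise linear function with $p$ concave kinks is the minimum of $p+1$ convex piecewise linear functions: continue each of its convex parts with steep slopes. Its epigraph is thus a union of $p+1$ convex polyhedra. The same holds for convex kinks and the hypograph. So the epigraph and hypograph of $Z$ together need $q+1$ polyhedra, and the epigraph of $W$ needs $q$.

The hypograph of $W$ also needs only $q$. Indeed, $A$ is the maximum of $q$ affine functions $a_is+b_i$ with $|a_i|<q^2$. Hence $W$ is the maximum of the concave functions $a_iZ+b_i-q^2A$.

In each of these coverings, a point of the graph other than a kink lies in exactly one polyhedron.

Set $\psi_1=\dots=\psi_{n-2}=Z$ and $\psi_{n-1}=W$, and define a curve by

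$$\gamma_1(t)=t,\qquad\gamma_{k+1}(t)=\psi_k(\gamma_k(t)),\qquad0\le t\le1.$$

The coordinate $\gamma_{n-1}$ runs affinely over $[0,1]$ exactly $q^{n-2}$ times, in alternating directions. Therefore $\Gamma=\gamma([0,1])$ has exactly $q^n$ edges, with breaks at the multiples of $q^{-n}$.

Let $s_j$ be the kinks of $\psi_1$ and $\beta_j$ its jumps of slope. After rescaling the second coordinate, and changing $\psi_1$ and (if $n\ge3$) $\psi_2$ accordingly, we may assume that $\sum|\beta_j|\le1/4$.

*Step 2. A widening channel.* Let $\epsilon>0$ be small and $\delta=\epsilon^2$. Define

$$U(s)=\psi_1(s)+\delta^2s+\sum_j\beta_j\big[(s-s_j+\delta\,\mathrm{sgn}\,\beta_j)_+-(s-s_j)_+\big].$$

This moves the convex kinks back by $\delta$ and the concave kinks forward by $\delta$. The function $U-\psi_1$ is increasing, vanishes at $0$, and is at most $\delta/2$ on $[0,1]$.

Away from kinks, $U'(s')$ is $\delta^2$ plus the largest slope of $\psi_1$ on $(s'-\delta,s'+\delta)$. Call any number between the two one-sided derivatives a slope. Then

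$$\text{every slope of }U\text{ at }s'\text{ exceeds every slope of }\psi_1\text{ at }s,\quad\text{if }|s-s'|<\delta.\tag{3.1}$$

Let $t^*=1-q^{-n}/2$. Near $\gamma(t^*)$ the function $x_{k+1}-\psi_k(x_k)$ agrees with an affine function $z_k(x)$, which vanishes on the last edge of $\Gamma$. Put

$$g(x)=x_1-t^*+\theta\sum_{k=2}^{n-1}z_k(x).$$

Here $\theta>0$ is fixed, independently of $\epsilon$, and so small that $g(\gamma(t))<0$ for $t<t^*$. Let $G$ be the open set defined by

$$\psi_1(x_1)<x_2<U(x_1),\qquad|x_{k+1}-\psi_k(x_k)|<\epsilon\quad(2\le k\le n-1),$$

$$g(x)<0,\qquad x_1<1.$$

Its complement is a union of $(n-2)(q+1)+2q+2=n(q+1)$ closed convex polyhedra $C_i$. For $x\in G$ we have $0<x_1\le t^*+O(\epsilon)$ and $x=\gamma(x_1)+O(\epsilon)$. The distance $\rho_0(x)$ to the complement of $G$ is at most $\delta/4$.

*Step 3. Stationary points of $\rho_0$.* Let $x\in G$ and let $y$ be a touching point. For small $\epsilon$, $y$ does not lie on $x_1=1$. If $y$ lies on the lower wall of the $k$-th pair, then $x-y$ is a positive multiple of $e_{k+1}-\alpha e_k$, where $\alpha$ is a slope of that wall at $y_k$. For the upper wall it is a negative multiple of such a vector. For $k\ge2$ the ball cannot touch both walls, since $\delta=\epsilon^2$.

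Suppose that the ball does not touch $g=0$, and consider a vanishing nonnegative combination of the vectors $x-y$. The coordinates $n,n-1,\dots,3$ show in turn that the walls with $k\ge2$ have weight zero. The second coordinate shows that the two walls with $k=1$ have equal total weight, when the vectors are normalized as above. By (3.1), the first coordinate then forces this weight to be zero. So $x$ is not stationary.

If the ball touches $g=0$, then $x=\gamma(t^*)+O(\epsilon)$. There the walls are flat, with inner normals

$$\nabla z_1,\qquad\delta^2e_1-\nabla z_1,\qquad\pm\nabla z_k\ \ (k\ge2),\qquad-\nabla g.$$

The vectors $e_1,\nabla z_1,\dots,\nabla z_{n-1}$ form a basis, and $\nabla z_k$ and $-\nabla z_k$ cannot both occur. Hence a nontrivial vanishing nonnegative combination uses exactly the $n+1$ vectors

$$\nabla z_1,\ \dots,\ \nabla z_{n-1},\quad\delta^2e_1-\nabla z_1,\quad-\nabla g.$$

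A stationary point is therefore the incenter of the simplex bounded by the corresponding hyperplanes.

It follows that the maximizer $\bar x$ of $\rho_0$ is its only stationary point. Exactly $n+1$ of the sets $C_i$ are nearest to $\bar x$. Call their index set $\bar I$. The origin is interior to the convex hull of the corresponding $n+1$ normals.

*Step 4. Smoothing.* Choose $x^0\in G$ with first coordinate $\epsilon$, and choose $0<\eta<\rho_0(x^0)$. Let $G\subset B(0,R-1)$, and let $u_0,\dots,u_n$ be the vertices of a regular simplex inscribed in the unit sphere. The $n+1$ sets

$$\Big\{x\ \Big|\ \langle u_j,x\rangle\ge R+\frac1{2n}\sqrt{1+\|x\|^2}\Big\}$$

are smooth and strictly convex, and they lie at distance at least $1$ from $G$. Since $\max_j\langle u_j,x\rangle\ge\|x\|/n$, they cover the exterior of $B'=B(0,2nR+1)$.

Replace each $C_i$ by a $C^\infty$ strictly convex body which contains $C_i\cap B'$ and is within Hausdorff distance $\omega$ of it. Let $d_i$ be the distances to these bodies and to the $n+1$ sets above. Put

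$$\tilde\rho=\min_id_i,\qquad S=\{\tilde\rho\ge\eta\}.$$

Then $S$ is contained in the compact set $\{\rho_0\ge\eta\}\subset G$, and $\rho=\tilde\rho-\eta$ on $S$. For small $\omega$ we have $x^0\in int\,S$.

As constraints take $f_i=\chi(\eta)-\chi(d_i)$. Here $\chi$ is convex and $C^\infty$, vanishes on $(-\infty,\eta/2]$, and has positive derivative elsewhere. These functions are concave and $C^\infty$, and their gradients do not vanish on $S$. The sets $\{f_i\ge0\}$ are parallel sets of strictly convex sets, so they are strictly convex.

As $\omega\to0$, the distances to the smoothed bodies converge to the distances to the sets $C_i\cap B'$. The convergence is uniform on $\{\rho_0\ge\eta\}$, and the gradients converge uniformly as well. So the points of $S$ at which $0$ lies in the convex hull of the active gradients tend to $\bar x$.

For small $\omega$, the active set at such a point is exactly $\bar I$, and $0$ is interior to that convex hull. The point is then the strict minimizer of the convex function $\max_{i\in\bar I}d_i$, so it is unique. It is the maximizer $x^*$ of $\rho$, which proves (b). We take $\omega$ so small that also $\|x^*-\bar x\|\le\epsilon$.

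Choose $r_1$ with $\eta<r_1<\tilde\rho(x^*)$ and $\{\tilde\rho\ge r_1\}\subset B(x^*,\rho(x^*))$. At each point of the compact set $\{\eta\le\tilde\rho\le r_1\}$, some vector has inner product greater than $1$ with all active gradients, and this remains true nearby. A partition of unity gives a smooth vector field along which $\tilde\rho$ grows at rate at least $1$ on that set. Its flow carries $S$, within itself, into the ball $B(x^*,\rho(x^*))\subset S$. This proves (a).

*Step 5. Counting arcs.* Suppose that (c) fails for a sequence $\epsilon\to0$. Uniformly bounded polynomial maps $[0,1]\to\mathbf R^n$ of degree at most $D$ have convergent subsequences. In the limit we obtain a path in $\Gamma$ from $\gamma(0)$ to $\gamma(t^*)$ made of fewer than $q^n$ polynomial arcs.

Each limit arc takes infinitely many parameter values into one edge of $\Gamma$, so it lies on a straight line. Being a connected subset of $\Gamma$, it lies in a single edge. But the path must cover a nondegenerate part of each of the $q^n$ edges. This contradiction proves (c) for small $\epsilon$. □

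Taking $D=1$ and $q=\lfloor(m-1)/n\rfloor-2$, and using Corollary 2.5, we obtain (1.3). For $q=2$ the theorem shows that $4n+1$ constraints can force $2^n$ steps.

**Remark 3.2.** If one convex constraint is admitted, there is no bound in terms of $m$ and $n$. Take

$$S=\{x\mid\|x\|\ge1,\ \|x-\epsilon e_1\|\le1+2\epsilon\},$$

which is simply connected for $n\ge3$. At a stationary point both spheres are touched with opposite normals. So there are two stationary points, one on each half of the first axis.

The one on the negative half is not locally optimal: a small rotation about the origin, followed by a smaller radial move, increases $\rho$. A ball starting near $-e_1$ must therefore travel to the vicinity of $e_1$. A polynomial arc on the unit sphere is constant. As in Step 5, the number of arcs of bounded degree needed for this motion tends to infinity as $\epsilon\to0$.

**Remark 3.3.** Two questions are left open. The first is whether the factor $(\log m)^n$ can be removed for $n\ge3$, as it can for $n=2$ by [2]. The second concerns paths along which $\rho$ itself is nondecreasing, so that every intermediate ball is the largest one with its center. Theorem 3.1 applies to such paths, but Corollary 2.5 does not provide them.
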